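\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gr}{\widetilde{\mathcal{G}}}
\newcommand{\Rr}{\widetilde{R}}
\newcommand{\Sr}{\widetilde{S}}
\newcommand{\pl}{\mathrm{plug}}

\title{Anytime-valid Rank Tests from a Single Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Van Meer and Koning (2025) monitor a treatment effect in real time by betting on ranks.
They prove that their $e$-values for sequential ranks and for reduced ranks are valid, and they identify the log-optimal ones.
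By a separate and much longer argument, they show that reducing the ranks improves the plug-in $e$-value under a post-exchangeable alternative.
We derive both validity statements and the improvement from one identity, which we prove by swapping two neighbouring observations.
Log-optimality takes one further inequality.
The proof is self-contained, and it also shows that the ratio of the two plug-in martingales is a martingale under the alternative.
\end{abstract}

\tableofcontents

\section{Introduction}
A unit is treated after period $T_0$, and its real-valued outcomes $Y_1,Y_2,\dots$ are revealed one at a time until a horizon $T\le\infty$.
Call the outcomes \emph{exchangeable after $m$} if, for every finite $t\le T$, the law of $(Y_1,\dots,Y_t)$ is unchanged when we permute the coordinates $m+1,\dots,t$.
The absence of an effect and the presence of a stable effect can then be written as
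\begin{align*}
H_0&:\ \text{the outcomes are exchangeable after } 0,\\
H_1^{\text{post-exch.}}&:\ \text{the outcomes are exchangeable after } T_0, \text{ but not after } 0.
\end{align*}

\citet{vmk} test $H_0$ by ranking each new outcome, either among all earlier outcomes or among the pre-treatment outcomes only.
Their main result, stated as their Theorems 1 and 2, turns a statistic of either rank into a sequential $e$-value and identifies the log-optimal statistic.
Their Theorem 3, which has by far the longest proof, compares the two ranks: under $H_1^{\text{post-exch.}}$, the plug-in $e$-value does at least as well with the second as with the first.

\subsection{Contribution}
We give one short proof of all three theorems, and keep their numbering.
The starting point is that the null and the alternative impose the same symmetry, with different values of $m$.
Lemma~\ref{lem:swap} says that under this symmetry, a function of the next rank divided by a suitable average of that function has mean one.

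\medskip\noindent\textbf{Under the null}\\
For $m=0$, this ratio is the $e$-value of Theorem~\ref{th:rank} or of Theorem~\ref{th:red}, depending on the function.
The original proofs of these two theorems are short, but they take the null laws of the ranks and the optimality of likelihood ratios as given.
We prove these along the way.

\medskip\noindent\textbf{Under the alternative}\\
For $m=T_0$, the ratio is one plug-in $e$-value divided by the other.
So Theorem~\ref{th:plug} is the same validity statement, with the alternative in the role of the null.
This is where most of the work is saved.
The original proof computes two normalizing constants, decomposes the sequential rank by means of an auxiliary variable, rearranges the resulting sums to find a conditional law, and ends with Jensen's inequality.
Here one substitution and the bound $\log x\le x-1$ suffice.

\subsection{Example: a constant treatment effect}
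Let $Y_t=\varepsilon_t+\tau I[t>T_0]$, where the errors $\varepsilon_t$ are exchangeable.
A permutation of the post-treatment periods preserves the law of the errors and leaves the shifts in place.
The outcomes are therefore exchangeable after $T_0$ for every $\tau$, and exchangeable after $0$ when $\tau=0$.

Note that the permutation acts with the pre-treatment outcomes held in place.
Van Meer and Koning describe their alternative by saying that the post-treatment outcomes are exchangeable, and this joint invariance is what Step 2 of their proof of Theorem 3 relies on.
Section~\ref{sec:joint} shows that the theorem is false if only the marginal law of the post-treatment outcomes is exchangeable.

\subsection{Related literature}
The three theorems are due to \citet{vmk}.
So are the picture of slots grouped between pre-treatment outcomes, and the observation that the smoothed rank is uniform within such a group.
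What we add is the reduction of the theorems to one identity with a direct proof.

That sequential ranks are independent and uniform is classical \citep{renyi}.
\citet{vovk} built test martingales on this fact, and \citet{fedorova} introduced the plug-in method.
The null law of the reduced ranks is a P\'olya urn \citep{gazin}.
\citet{kuang} prove the validity of the reduced-rank $e$-value for i.i.d.\ data, by way of uniform spacings and Dirichlet conjugacy.
Counting slots is an older and more elementary route to such urn laws; see \citet[Example 2.1 and Proposition 3.1]{gnedin}, who credits Feller.
We use that count in \eqref{eq:cells}.

Dividing a statistic by its average over a group is the general form of an exact $e$-value for invariance \citep{koning}, and \citet{lardy} develop sequential rank tests for general groups.
Theorem~\ref{th:plug} can be read as a Rao--Blackwell theorem.
Its ratio form parallels Theorem 2 of \citet{deroos}, in which sufficiency is a hypothesis.
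Our argument for log-optimality is the standard one \citep{kelly}, in the ratio form emphasized by \citet{larsson}.
None of these results is assumed in our proofs.

\section{Background: \textit{e}-values and ranks}

\subsection{Validity and log-optimality}
We set $0/0=1$ and $\log 0=-\infty$.
A \emph{sequential $e$-value} for a filtration $\F$ is a random variable $e_t\ge0$ with $\E[e_t\mid\F_{t-1}]\le1$ under $H_0$.
A \emph{test martingale} is a non-negative supermartingale under $H_0$ that starts at one.
The running product of adapted sequential $e$-values is a test martingale, and every test martingale $W$ is such a product, with factors $W_t/W_{t-1}$.
By the inequality of \citet{ville}, a non-negative supermartingale started at one ever reaches $c>0$ with probability at most $1/c$.
This makes $1/W_t$ an anytime-valid $p$-value.

\begin{definition}
Adapted sequential $e$-values $(e_t)$ are \emph{log-optimal} in $\F$ against $\Q$ if
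\[
\E^\Q[\log e_t'\mid\F_{t-1}]\le \E^\Q[\log e_t\mid\F_{t-1}]
\]
for every $t$ and every $\F_t$-measurable sequential $e$-value $e_t'$.
\end{definition}

We use this notion only for finite $\sigma$-algebras, so all these expectations exist.
Summing over time shows that the product of log-optimal $e$-values maximizes $\E^\Q[\log W_t]$ among all test martingales in $\F$, at every $t$.

\subsection{Three versions of the rank}
As the uniform law of the ranks requires, we assume that there are no ties.
Any ties can be broken with independent uniform labels, which preserves exchangeability after $m$.
The \emph{sequential rank}, the \emph{reduced rank} (for $t>T_0$) and the \emph{smoothed rank} are
\[
R_t=1+\sum_{s<t}I[Y_s<Y_t],\qquad
\Rr_t=1+\sum_{s\le T_0}I[Y_s<Y_t],\qquad
V_t=\frac{R_t-u_t}{t}.
\]
Here the $u_t$ are i.i.d.\ uniform on $(0,1)$ and independent of the data.

Let $\G$ and $\Gr$ be the filtrations of the sequential and the reduced ranks.
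Since $R_s$ tells us where to insert $Y_s$ among its predecessors, the atoms of $\G_t$ are the orderings of $Y_1,\dots,Y_t$.
In particular, $\Gr_t\subseteq\G_t$.
For $t>T_0$, put
\[
q_t^i=\frac{1+\#\{s: T_0<s<t,\ \Rr_s=i\}}{t},\qquad i=1,\dots,T_0+1.
\]

\section{Rank-based tests from one identity}
This section states the identity and the first two theorems.
The proofs are in Appendix~\ref{app:proofs}.

\subsection{Slots and cells}
Fix an ordering of $Y_1,\dots,Y_{t-1}$, and mark the $r$th smallest of these outcomes at the point $r/t$.
The marks cut $(0,1)$ into $t$ \emph{slots} of length $1/t$, and $V_t$ is a uniform point of slot $R_t$.

For $m<t$, the marks of $Y_1,\dots,Y_m$ alone cut $(0,1)$ into $m+1$ intervals, which we call the \emph{$m$-cells}.
The only $0$-cell is $(0,1)$.
Write $C_1,\dots,C_{T_0+1}$ for the $T_0$-cells, from left to right.
Then
\begin{equation}\label{eq:cells}
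V_t\in C_i\iff \Rr_t=i,\qquad\text{and}\qquad C_i \text{ has length } q_t^i.
\end{equation}
Indeed, $C_i$ has $i-1$ pre-treatment marks to its left, which gives the first claim.
For the same reason, the marks inside $C_i$ are those of the outcomes with reduced rank $i$, and $k$ marks cut a cell into $k+1$ slots.

For an integrable function $f:(0,1)\to[0,\infty)$, let $\bar f_m(v)$ be the average of $f$ over the $m$-cell that contains $v$.

\begin{lemma}\label{lem:swap}
Let the outcomes be exchangeable after $m$, let $t>m$, and condition on an ordering of $Y_1,\dots,Y_{t-1}$ that has positive probability.
Then $V_t$ has a density that is constant on each $m$-cell, and for every integrable $f\ge0$,
\begin{equation}\label{eq:identity}
\E\left[\frac{f(V_t)}{\bar f_m(V_t)}\right]=1.
\end{equation}
\end{lemma}

\subsection{Betting on slots: sequential ranks}
The first theorem comes from $m=0$ and a function that is constant on slots.

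\begin{theorem}\label{th:rank}
For $t\ge1$, let $S_t:\{1,\dots,t\}\to[0,\infty)$ be a random function with $S_t\perp R_t\mid\G_{t-1}$ under $H_0$.
Then
\[
e_t=\frac{S_t(R_t)}{\frac1t\sum_{r=1}^tS_t(r)}
\]
is a sequential $e$-value for $\G$.
If $g_t(r)=\Q(R_t=r\mid\G_{t-1})$ for an alternative $\Q$, then the choice $S_t\propto g_t$ is log-optimal in $\G$ against $\Q$.
\end{theorem}

\subsection{Betting on cells: reduced ranks}
The second theorem comes from $m=0$ and a function that is constant on each $C_i$.

\begin{theorem}\label{th:red}
For $t>T_0$, let $\Sr_t:\{1,\dots,T_0+1\}\to[0,\infty)$ be a random function with $\Sr_t\perp\Rr_t\mid\G_{t-1}$ under $H_0$.
Then
\[
\tilde e_t=\frac{\Sr_t(\Rr_t)/q_t^{\Rr_t}}{\sum_{i=1}^{T_0+1}\Sr_t(i)}
\]
is a sequential $e$-value for both $\G$ and $\Gr$.
If $\tilde g_t(i)=\Q(\Rr_t=i\mid\Gr_{t-1})$ for an alternative $\Q$, then the choice $\Sr_t\propto\tilde g_t$ is log-optimal in $\Gr$ against $\Q$.
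\end{theorem}

\subsection{Visualization: where the density can jump}
Figure~\ref{fig:cells} shows the idea of Lemma~\ref{lem:swap}.
Moving $Y_t$ across the mark of $Y_s$ amounts to swapping the two outcomes.
If that swap preserves the law of the data, the density of $V_t$ cannot jump at the mark.
Under $H_1^{\text{post-exch.}}$, it can therefore jump only at pre-treatment marks.
Under $H_0$, it cannot jump at all.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.5cm,y=1.3cm]
\draw[fill=black!12] (0,0) rectangle (2,0.5);
\draw[fill=black!12] (2,0) rectangle (5,1);
\draw[fill=black!12] (5,0) rectangle (7,1.5);
\draw[dotted] (1,0)--(1,0.5) (3,0)--(3,1) (4,0)--(4,1) (6,0)--(6,1.5);
\foreach \x in {1,3,4,6} \fill (\x,0) circle (3pt);
\foreach \x in {2,5} \draw[fill=white] (\x,0) circle (3pt);
\node at (0,-0.25) {$0$};
\node at (7,-0.25) {$1$};
\node at (1,-0.45) {$C_1$};
\node at (3.5,-0.45) {$C_2$};
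\node at (6,-0.45) {$C_3$};
\end{tikzpicture}
\caption{A conditional density of $V_7$ under $H_1^{\text{post-exch.}}$ with $T_0=2$, after Figure 1 of \citet{vmk}.
The two hollow marks are pre-treatment outcomes.
They cut out cells of lengths $2/7$, $3/7$ and $2/7$.}
\label{fig:cells}
\end{figure}

\section{Comparing the plug-in statistics}
From now on, let $\F_t=\sigma(R_s,u_s:s\le t)$.
Let $\widehat f_t$ be any probability density on $(0,1)$ that is chosen measurably on the basis of $\F_{t-1}$.
Van Meer and Koning take a normalized kernel estimate from the points $-V_s$, $V_s$ and $2-V_s$, for $T_0<s<t$.
The two plug-in $e$-values are
\begin{equation}\label{eq:plug}
e_t^\pl=\widehat f_t(V_t),\qquad
\tilde e_t^\pl=\frac{1}{q_t^{\Rr_t}}\int_{C_{\Rr_t}}\widehat f_t(v)\,dv .
\end{equation}
The first has denominator one, as in Step 1 of their proof.
The second is the $e$-value of Theorem~\ref{th:red} for $\Sr_t(i)=\int_{C_i}\widehat f_t$.
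This is their reduced plug-in statistic, since $C_i$ has endpoints $\sum_{j<i}q_t^j$ and $\sum_{j\le i}q_t^j$.

\begin{theorem}\label{th:plug}
Let the outcomes be exchangeable after $T_0$ under $\Q$.
Then, for all $t>T_0$, we have $\E^\Q[e_t^\pl/\tilde e_t^\pl\mid\F_{t-1}]=1$ and
\begin{equation}\label{eq:dom}
\E^\Q[\log e_t^\pl\mid\G_{t-1}]\le\E^\Q[\log\tilde e_t^\pl\mid\G_{t-1}].
\end{equation}
\end{theorem}

In words, the sequential-rank bet is the reduced-rank bet multiplied by a bet against exchangeability after $T_0$.
Under the alternative, that second bet is placed against a true hypothesis.

The first assertion also compares entire paths.
Let $W_t$ and $\widetilde W_t$ be the running products of the two $e$-values from time $T_0+1$.
Then $W_t=M_t\widetilde W_t$, where $M_t=\prod_{s=T_0+1}^te_s^\pl/\tilde e_s^\pl$ is a non-negative $\Q$-martingale that starts at one.
Ville's inequality gives
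\[
\Q\bigl(W_t>c\,\widetilde W_t\text{ for some }t>T_0\bigr)\le 1/c\qquad\text{for all }c>0.
\]

\section{Illustration: marginal exchangeability is not enough}\label{sec:joint}
Take $T_0=1$ and $T=3$, and let $(Y_1,Y_2,Y_3)=\pm(2,1,-1)$ with a fair random sign.
The pair $(Y_2,Y_3)$ is exchangeable and the triple is not.
Condition on $R_2=1$, that is, on the plus sign.
Then $\Rr_3=1$ and $q_3^1=2/3$, so that $\tilde e_3^\pl\le3/2$.
Moreover, $V_2$ and $V_3$ are independent and uniform on $(0,1/2)$ and $(0,1/3)$.

With the uniform kernel on $[-1/2,1/2]$, the reflected kernel estimate is
\[
\widehat f_3(v)=I[v\le 1/2+V_2]+I[v\le 1/2-V_2].
\]
Hence $e_3^\pl=2$ with probability $\E[1-2V_3]=2/3$, and $e_3^\pl=1$ otherwise.
Since $\frac23\log2>\log\frac32$, inequality \eqref{eq:dom} fails.
The symmetry in Theorem~\ref{th:plug} must therefore be understood jointly with the pre-treatment outcomes.

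\section{Discussion}
The validity of the two rank tests and the advantage of the reduced ranks are the cases $m=0$ and $m=T_0$ of identity \eqref{eq:identity}.
Its proof involves only the first $t$ outcomes, so finite and infinite horizons need no separate treatment.
No property of the kernel is used either.
Any method that bets with a predictable density of the smoothed rank is weakly improved, in expected logarithm against post-exchangeable alternatives, by averaging that density over the cells.

\begin{thebibliography}{99}

\bibitem[de Roos et~al.(2025)]{deroos}
de Roos, D., Chugg, B., Gr\"unwald, P., and Ramdas, A. (2025).
Rao-Blackwellized e-variables. arXiv:2512.16759.

\bibitem[Fedorova et~al.(2012)]{fedorova}
Fedorova, V., Gammerman, A., Nouretdinov, I., and Vovk, V. (2012).
Plug-in martingales for testing exchangeability on-line. arXiv:1204.3251.

\bibitem[Gazin et~al.(2023)]{gazin}
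Gazin, U., Blanchard, G., and Roquain, E. (2023).
Transductive conformal inference with adaptive scores. arXiv:2310.18108.

\bibitem[Gnedin(2026)]{gnedin}
Gnedin, A. (2026).
Exchangeable testing against an unknown benchmark. arXiv:2608.04838.

\bibitem[Kelly(1956)]{kelly}
Kelly, J.~L. (1956).
A new interpretation of information rate.
\emph{Bell System Technical Journal}, 35(4):917--926.

\bibitem[Koning(2023)]{koning}
Koning, N.~W. (2023).
Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.

\bibitem[Kuang and Xia(2026)]{kuang}
Kuang, Q. and Xia, Y. (2026).
Anytime-valid distribution shift detection via predictive rank martingales. arXiv:2609.00536.

\bibitem[Lardy and P\'erez-Ortiz(2024)]{lardy}
Lardy, T. and P\'erez-Ortiz, M.~F. (2024).
Anytime-valid tests of group invariance through conformal prediction. arXiv:2401.15461.

\bibitem[Larsson et~al.(2025)]{larsson}
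Larsson, M., Ramdas, A., and Ruf, J. (2025).
The numeraire e-variable and reverse information projection.
\emph{Annals of Statistics}, 53(3):1015--1043.

\bibitem[R\'enyi(1962)]{renyi}
R\'enyi, A. (1962).
Th\'eorie des \'el\'ements saillants d'une suite d'observations.
\emph{Annales de la Facult\'e des Sciences de l'Universit\'e de Clermont}, 8:7--13.

\bibitem[Van Meer and Koning(2025)]{vmk}
van Meer, S. and Koning, N. (2025).
Real-time program evaluation using anytime-valid rank tests. arXiv:2504.21595.

\bibitem[Ville(1939)]{ville}
Ville, J. (1939).
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, Paris.

\bibitem[Vovk et~al.(2003)]{vovk}
Vovk, V., Nouretdinov, I., and Gammerman, A. (2003).
Testing exchangeability on-line.
In \emph{Proceedings of the 20th International Conference on Machine Learning}, pages 768--775.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

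\subsection{Proof of Lemma \ref{lem:swap}}
Let $g(r)$ be the conditional probability that $R_t=r$, so that $V_t$ has density $tg(r)$ on slot $r$.
If slots $r$ and $r+1$ lie in the same $m$-cell, the mark between them belongs to some $Y_s$ with $m<s<t$.
Inserting $Y_t$ in these two slots gives the orderings
\[
\cdots<Y_t<Y_s<\cdots\qquad\text{and}\qquad\cdots<Y_s<Y_t<\cdots,
\]
which agree in all other positions.
Swapping coordinates $s$ and $t$ turns one into the other and preserves the law of the data.
Hence $g(r)=g(r+1)$, and the density is constant on each cell.

Identity \eqref{eq:identity} follows, because $f/\bar f_m$ averages to one over each cell.
This includes a cell with $\bar f_m=0$, on which the ratio is $0/0=1$ almost everywhere.
\qed

\subsection{Proof of Theorems \ref{th:rank} and \ref{th:red}}
\paragraph{Validity.}
Work under $H_0$ and condition on $\G_{t-1}$.
Each statistic is then independent of the rank at which it is evaluated, so by Fubini's theorem we may treat it as a fixed function.
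Apply \eqref{eq:identity} with $m=0$, where $\bar f_0=\int_0^1f$.
\begin{itemize}
\item If $f=S_t(r)$ on slot $r$, the ratio in \eqref{eq:identity} is $e_t$.
\item If $f=\Sr_t(i)/q_t^i$ on $C_i$, the ratio is $\tilde e_t$, by \eqref{eq:cells}.
\end{itemize}
So both have mean one given $\G_{t-1}$, and hence also given $\Gr_{t-1}\subseteq\G_{t-1}$.

\paragraph{Log-optimality.}
Let $X$ be $R_t$ or $\Rr_t$, and condition on its own past, $\G_{t-1}$ or $\Gr_{t-1}$.
Under $H_0$, Lemma~\ref{lem:swap} makes $V_t$ uniform and independent of either past.
So $X$ has null probabilities $p(x)=1/t$ or, by \eqref{eq:cells}, $p(x)=q_t^x$.
These are positive at every time, so every past has positive null probability.

Let $g$ be the conditional probability function of $X$ under $\Q$.
The proposed statistic gives the $e$-value $e^*=g(X)/p(X)$.
A competitor is a function $e'(X)\ge0$ with $\sum_xp(x)e'(x)\le1$.
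Since $\log z\le z-1$,
\[
\E^\Q\left[\log\frac{e'(X)}{e^*}\right]
\le\E^\Q\left[\frac{e'(X)}{e^*}\right]-1
=\sum_{x:\,g(x)>0}p(x)e'(x)-1\le0 .
\]
As $\E^\Q[\log e^*]$ is finite, this is the claim.
\qed

\subsection{Proof of Theorem \ref{th:plug}}
Work under $\Q$ and condition on $\F_{t-1}$.
This fixes $\widehat f_t$.
The law of $V_t$ is the same as given $\G_{t-1}$, because the earlier $u_s$ are independent of the data and $u_t$.
Apply \eqref{eq:identity} with $m=T_0$ and $f=\widehat f_t$.
By \eqref{eq:cells} and \eqref{eq:plug}, the ratio is $Z=e_t^\pl/\tilde e_t^\pl$, so $\E^\Q[Z\mid\F_{t-1}]=1$.

In particular, $Z$ is almost surely finite, and
\[
\log e_t^\pl=\log\tilde e_t^\pl+\log Z\le\log\tilde e_t^\pl+Z-1 .
\]
Since $\tilde e_t^\pl\le1/q_t^{\Rr_t}\le t$, both sides have expectations in $[-\infty,\infty)$.
Taking expectations given $\G_{t-1}$ yields \eqref{eq:dom}.
\qed

\end{document}
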